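\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\counting}{M_{\mathsf{count}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\norm{L}_{2\to\infty}\norm{R}_{1\to2}}
\newcommand{\tr}{\operatorname{tr}}

\title{One Row at a Time: A Short Proof of the Fine-grained Bound\\
for Differentially Private Continual Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Fichtenberger, Henzinger and Upadhyay states that the
$T\times T$ counting matrix has an explicit factorization $LR$ into
lower-triangular matrices with $\cost\le 1+\frac1\pi\ln\frac{4T-3}{5}$. Their
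factorization exceeds this bound for every $T$, and the later results that reach
it are asymptotic. We give a short, self-contained proof for all $T\ge5$. This
is the whole range in which the statement is true: for $T\le4$ we show that no
factorization satisfies it. The proof is an induction that lengthens a
factorization by mixing neighboring rows and neighboring columns. For $T\ge400$
we give a second, still shorter proof, with factors in closed form.
\end{abstract}

\section{Introduction}
Many systems publish a running total of sensitive events, such as the number of
positive tests so far, and must protect every individual record while doing so.
Dwork et al.~\cite{DNPR} and Chan et al.~\cite{CSS} formalized this task as
differentially private counting under continual observation. Fichtenberger,
Henzinger and Upadhyay~\cite{FHU} drew attention to the constants in its error.
They observed that a factorization of the counting matrix into lower-triangular
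matrices gives a continual counter whose error is proportional to a product of
two matrix norms. Their main theorem bounds this product, for streams of
length $T$, by
\begin{equation}\label{eq:psi}
\Psi(T):=1+\frac1\pi\ln\left(\frac{4T-3}{5}\right).
\end{equation}

The argument in~\cite{FHU} is short, but it compares a sum with an integral in
the wrong direction, and the factors used there do not satisfy the bound
(Remark~\ref{rem:sqrt}). Two later constructions~\cite{HKU,HKUU} do get below
$\Psi(T)$. Their analyses are much longer, and their theorems contain $o(1)$
terms, so they do not certify the bound for any given $T$. This leads to the
question we study:
\begin{quote}
\emph{For which $T$ is the bound $\Psi(T)$ true, and does it have a short proof
in that entire range?}
\end{quote}

\noindent\textbf{Our contributions.}
The bound is true exactly when $T\ge5$. Our proof uses one $5\times5$
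factorization, one trigonometric integral and elementary inequalities for the
logarithm. It needs no spectral decomposition, no estimate of binomial
coefficients and no asymptotic expansion.

\medskip\noindent\textbf{Organization.}
We next state the problem and the results and compare them with earlier work.
Section~\ref{sec:prelim} proves two standard facts, and Section~\ref{sec:main}
proves the main theorem. The later sections are not needed for that proof:
Section~\ref{sec:closed} gives the closed form for long streams, and
Section~\ref{sec:lower} rules out $T\le4$.

\subsection{The Formal Problem}
The prefix sums of a stream $x\in\{0,1\}^T$ are the entries of $\counting x$,
where
\[
\counting[i,j]=\begin{cases}1&i\ge j,\\0&i<j.\end{cases}
\]
Given a factorization $\counting=LR$, the matrix mechanism~\cite{LMHMR} releases
$L(Rx+z)$ for a Gaussian vector $z$. If $L$ and $R$ are lower triangular, the
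$i$th output can be computed as soon as $x[i]$ arrives. Write
$\norm{L}_{2\to\infty}$ for the largest Euclidean norm of a row of $L$, and
$\norm{R}_{1\to2}$ for the largest Euclidean norm of a column of $R$. Let
$C_{\epsilon,\delta}$ be the standard deviation that the Gaussian mechanism uses
for $(\epsilon,\delta)$-differential privacy at sensitivity one. Then the
entries of $z$ have standard deviation $C_{\epsilon,\delta}\norm{R}_{1\to2}$,
and every output has standard deviation at most $C_{\epsilon,\delta}\cost$. We
call $\cost$ the \emph{cost} of the factorization. The least possible cost is
the completely bounded norm $\norm{\counting}_{\mathsf{cb}}$, also written
$\gamma_2(\counting)$.

\subsection{Our Results}
\noindent\textbf{1. Bounding $\norm{\counting}_{\mathsf{cb}}$.}
Our main result is Theorem~1 of~\cite{FHU}, for every $T$ for which it holds.

\begin{theorem}[Upper bound]\label{thm:main}
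For every $T\ge5$, there are explicit lower-triangular matrices
$L,R\in\mathbb R^{T\times T}$ with $LR=\counting$ and $\cost\le\Psi(T)$.
\end{theorem}

Here $L$ is the Cholesky factor of a matrix given by an explicit recursion in
$T$. No optimization problem has to be solved (Remark~\ref{rem:explicit}). For
long streams one can also write down the entries of suitable factors directly.

\begin{theorem}[Closed form for long streams]\label{thm:closed}
Let $f(m)=4^{-m}\binom{2m}{m}$ for $m\ge0$ and $f(m)=0$ for $m<0$. Let
$T\ge400$, $h=(T+1)/2$, $u=3.37+\ln h$ and $w_k=u-k/h$. Then the matrices
\[
L[i,k]=f(i-k)\sqrt{w_k},\qquad R[k,j]=f(k-j)/\sqrt{w_k}
\]
satisfy $LR=\counting$ and
$\cost\le\frac1\pi\left(u+\frac2u\right)\le\Psi(T)$.
\end{theorem}

Table~\ref{tab:compare} lists the relevant earlier bounds. All have the form
$\frac1\pi\ln T+c+o(1)$, and $\Psi$ has $c\approx0.929$. The simple
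constructions, namely the square root of $\counting$ and the circulant
embeddings, have a larger $c$, so they cannot give Theorem~\ref{thm:main}.

\begin{table}[t]
\centering\small
\caption{Upper bounds $\frac1\pi\ln T+c+o(1)$ on the cost. The constants in the
first two rows are those computed in~\cite{HKU}.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Construction & $c$ & Gives the bound $\Psi(T)$\\
\midrule
Square root~\cite{Bennett,FHU} & $1.066$ & for no $T$\\
Circulant, group algebra~\cite{Mathias,HU} & $0.981$ & no ($c$ is too large)\\
Normalized square root~\cite{HKU} & $0.846$ & for sufficiently large $T$\\
Padded spectral~\cite{HKUU} & $0.702$ & for sufficiently large $T$\\
Theorem~\ref{thm:main} & $0.929$ & for all $T\ge5$\\
Theorem~\ref{thm:closed} & $0.853$ & for all $T\ge400$\\
\bottomrule
\end{tabular}
\end{table}

The closest works are the two with a smaller $c$. Henzinger, Kalinin and
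Upadhyay~\cite{HKU} normalize the columns of the square root. They expand the
new left factor by summation by parts, split the resulting sums into ranges,
and show that five error terms are negligible. Henzinger, Kalinin, Upadhyay and
Upadhyay~\cite{HKUU} determine the optimal $c$. They start from the singular
value decomposition of a padded counting matrix, normalize with clamped
weights, and control the remainder by estimating trigonometric sums. Both
results are stronger than Theorem~\ref{thm:main} as $T\to\infty$. We know of no
earlier proof that covers all $T\ge5$.

\paragraph{Applications.}
Theorem~\ref{thm:main}, the Gaussian tail bound and a union bound give an
$(\epsilon,\delta)$-differentially private counter whose error, with
probability $1-\beta$, is at most
$C_{\epsilon,\delta}\Psi(T)\sqrt{2\ln(2T/\beta)}$ in all $T$ rounds. Our factors
depend on $T$. We make no claim about Theorem~2 of~\cite{FHU}, which has
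$\Psi(t)$ in round $t$.

\medskip\noindent\textbf{2. Lower bounds.}
The restriction to $T\ge5$ cannot be removed.

\begin{theorem}[Lower bound for short streams]\label{thm:lower}
If $1\le T\le4$, then every factorization $\counting=LR$, triangular or not,
has $\cost>\Psi(T)$.
\end{theorem}

\subsection{Our Technical Contribution}
\noindent\textbf{1. Lengthening a factorization.}
We show how to pass from \emph{any} factorization of size $n$ to one of size
$n+1$, so we never have to estimate the entries of a large factor. New row $i$
is a mixture of old rows $i$ and $i-1$, and the columns are treated in the same
way. The mixing weight rises from about $0$ to about $1$ along the interleaved
list of rows and columns. Mixing averages the squared norms. Since $\counting$
is constant on each side of its diagonal, the new product is correct except on
two adjacent diagonals. There the error is about half the gap between
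consecutive weights, that is, about $\frac1{4n}$. A bidiagonal error can be
cancelled at $\frac4\pi$ times its largest entry. Thus one step costs about
$\frac1{\pi n}$, which is the growth rate of $\Psi$.

The induction is new as far as we know, but its ingredients are not. The
mixture comes from the usual dilation of a number in $[0,1]$ to a $2\times2$
projection~\cite{Halmos}. The constant $4/\pi$ is the limit of the Schur
multiplier norms of bidiagonal patterns, which Levene~\cite{Levene} computed
exactly, and the Fourier argument that we use for it is classical
(see~\cite{Bhatia}). Rotating a factorization into triangular form appears
in~\cite{DMRST,HU}.

\medskip\noindent\textbf{2. Weights between the factors.}
Theorem~\ref{thm:closed} starts from the square root $C$ of
$\counting$~\cite{Bennett,FHU} and takes from~\cite{HKU} the idea of
rebalancing it with a diagonal matrix. That paper uses the factors
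$\counting DC^{-1}$ and $CD^{-1}$, and the first of them is hard to estimate.
We put the diagonal matrix between the two copies of $C$ and make its square
linear in the index. The squared row norms are then bounded by a quadratic
polynomial.

\section{Notations and Preliminaries}\label{sec:prelim}
Vectors lie in real inner product spaces, and $\oplus$ denotes the orthogonal
direct sum. We write $\mathbf 1[\cdot]$ for an indicator. We use
$\ln x\le x-1$ and, by the convexity of $1/x$,
\begin{equation}\label{eq:mid}
\frac1x\le\ln\frac{x+1/2}{x-1/2}\qquad(x>1/2).
\end{equation}

\begin{definition}
An \emph{$(n,K)$-system} consists of vectors
$\ell_1,\dots,\ell_n,r_1,\dots,r_n$, each of squared norm at most $K$, such
that $\ip{\ell_i}{r_j}=\mathbf 1[i\ge j]$ for all $i,j$.
\end{definition}

\begin{lemma}\label{lem:tri}
A $(T,K)$-system yields a factorization of $\counting$ into lower-triangular
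$T\times T$ matrices of cost at most $K$.
\end{lemma}
\begin{proof}
The $\ell_i$ are linearly independent because $\counting$ is invertible. Let
$b_1,\dots,b_T$ be their Gram--Schmidt orthonormalization, and put
$L[i,k]=\ip{\ell_i}{b_k}$ and $R[k,j]=\ip{b_k}{r_j}$. Then $L$ is lower
triangular and $LR=\counting$, so $R=L^{-1}\counting$ is lower triangular too.
Bessel's inequality bounds the cost.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\eta>0$ and $c_1,\dots,c_{N-1}\in[-\eta,\eta]$. There are vectors
$g_1,\dots,g_N$ of squared norm $4\eta/\pi$ such that $\ip{g_k}{g_{k+1}}=c_k$,
and $\ip{g_k}{g_l}=0$ whenever $|k-l|$ is odd and at least $3$.
\end{lemma}
\begin{proof}
Put $\phi_1=0$ and $\phi_{k+1}=\phi_k+\arccos(c_k/\eta)$. In
$L^2([-\frac\pi2,\frac\pi2];\mathbb R^2)$ let
\[
g_k(\theta)=\sqrt{\tfrac{2\eta}{\pi}\cos\theta}\;
\bigl(\cos(k\theta+\phi_k),\ \sin(k\theta+\phi_k)\bigr).
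\]
Then
\[
\ip{g_k}{g_l}=\frac{2\eta}{\pi}\cos(\phi_k-\phi_l)
\int_{-\pi/2}^{\pi/2}\cos\theta\,\cos((k-l)\theta)\,\mathsf d\theta .
\]
The integral is $2$ if $k=l$, is $\pi/2$ if $|k-l|=1$, and is $0$ for all other
odd $k-l$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We prove the induction step, then the base case, and finally add up the
increments.

\begin{lemma}[Induction step]\label{lem:step}
Let $\eta>0$ and $0<t<\frac12$ satisfy
\begin{equation}\label{eq:cond}
t\le\frac{4K\eta}{\pi}
\qquad\text{and}\qquad
1-2t+\eta\ln\frac1t\le(4n-2)\eta .
\end{equation}
Then every $(n,K)$-system yields an $(n+1,\,K+4\eta/\pi)$-system.
\end{lemma}

\begin{proof}
\emph{The two ends.} Take orthonormal vectors $z,z'$ orthogonal to the given
system, and put
\[
\ell_0=\sqrt K\,z,\qquad r_0=r_1+z/\sqrt K,\qquad
\ell_{n+1}=\ell_n+z'/\sqrt K,\qquad r_{n+1}=\sqrt K\,z'.
\]
Now $\ip{\ell_i}{r_j}=\mathbf 1[i\ge j]$ for all $0\le i,j\le n+1$. The vectors
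$r_0$ and $\ell_{n+1}$ have squared norm at most $K+1/K$, and all others at
most $K$.

\smallskip
\emph{The weights.} The function $F(p)=p+\frac\eta2\ln\frac{p}{1-p}$ is
increasing on $(0,1)$. Define $t=p_1<p_2<\dots<p_{2n}=1-t$ by requiring the
values $F(p_k)$ to be equally spaced. We have
$F(1-t)-F(t)=1-2t+\eta\ln\frac{1-t}{t}$, so by~\eqref{eq:cond} the spacing is at
most $2\eta$. Also put $p_0=t$ and $p_{2n+1}=1-t$. For $0\le k\le2n$, write
$a=p_k$, $b=p_{k+1}$ and $\rho=\sqrt{\frac{a(1-b)}{b(1-a)}}$, and let
\[
e_k:=b(1-a)-\sqrt{a(1-a)b(1-b)}=b(1-a)(1-\rho)=\frac{b-a}{1+\rho}.
\]
From $F(b)-F(a)=b-a-\eta\ln\rho\le2\eta$ we get
$b-a\le\eta(2+\ln\rho)\le\eta(1+\rho)$. Hence $0\le e_k\le\eta$. Moreover,
$e_0=e_{2n}=0$.

\smallskip
\emph{Mixing.} For vectors $x,y$ let
$[x,y]_p=\bigl((1-p)x+py\bigr)\oplus\sqrt{p(1-p)}\,(x-y)$. Its squared norm is
$(1-p)\norm x^2+p\norm y^2$. For $1\le i,j\le n+1$ put
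\[
\ell_i'=[\ell_i,\ell_{i-1}]_{p_{2i-1}},\qquad
r_j'=[r_j,r_{j-1}]_{p_{2j-2}}.
\]
The vectors $r'_1$ and $\ell'_{n+1}$ have squared norm at most
$K+t/K\le K+4\eta/\pi$, and all others at most $K$. Consider the four inner
products of $\ell_i,\ell_{i-1}$ with $r_j,r_{j-1}$. They are all $1$ if $j<i$
and all $0$ if $j>i+1$. If $j=i$, only $\ip{\ell_{i-1}}{r_j}$ is $0$. If
$j=i+1$, only $\ip{\ell_i}{r_{j-1}}$ is $1$. Therefore
\[
\ip{\ell'_i}{r'_j}=
\begin{cases}
1&j<i,\\
1-e_{2i-2}&j=i,\\
e_{2i-1}&j=i+1,\\
0&j>i+1.
\end{cases}
\]

\emph{Cancelling the error.} Take $g_1,\dots,g_{2n}$ from Lemma~\ref{lem:path}
with $c_k=(-1)^ke_k$, and put $g_0=g_{2n+1}=0$. Since $e_0=e_{2n}=0$, the inner
product $\ip{g_{2i-1}}{g_{2j-2}}$ equals $e_{2i-2}$ if $j=i$, equals
$-e_{2i-1}$ if $j=i+1$, and vanishes otherwise. So the vectors
$\ell'_i\oplus g_{2i-1}$ and $r'_j\oplus g_{2j-2}$ have the required inner
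products. Their squared norms are at most $K+4\eta/\pi$, because $r'_1$ and
$\ell'_{n+1}$ receive the zero vector.
\end{proof}

\begin{lemma}[Base case]\label{lem:base}
There is a $(5,\,1.3853)$-system.
\end{lemma}
\begin{proof}
Let $W=\operatorname{diag}(1.38,\ 1.13,\ 1,\ 1/1.13,\ 1/1.38)$,
\[
A=\begin{pmatrix}
1\\
.43&1\\
.3&.48&1\\
.24&.3648&.52&1\\
.2208&.330336&.4264&.57&1
\end{pmatrix},\qquad
B=\begin{pmatrix}
1\\
.57&1\\
.4264&.52&1\\
.330336&.3648&.48&1\\
.2208&.24&.3&.43&1
\end{pmatrix}.
\]
These decimals are exact, and multiplying out gives $AB=\counting$. Let
$\ell_i$ be the rows of $AW^{1/2}$ and $r_j$ the columns of $W^{-1/2}B$. The
squared norms of $\ell_1,\dots,\ell_5$, rounded up, are $1.38$, $1.3852$,
$1.3846$, $1.3853$ and $1.3846$. The vector $r_j$ is $\ell_{6-j}$ read
backwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n\ge5$ put
\[
s_n=\frac15\ln\frac n5,\qquad
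\eta_n=\frac1{4n-1-s_n},\qquad
t_n=\Bigl(\frac74+2s_n\Bigr)\eta_n,\qquad
K_n=1.3853+\frac4\pi\sum_{m=5}^{n-1}\eta_m .
\]
Since $0\le s_n\le\frac n5-1$, we have $3.8n\le1/\eta_n\le4n$ and
$0<t_n<\frac12$. We check~\eqref{eq:cond} for $K_n,\eta_n,t_n$. From
$\eta_m\ge\frac1{4m}$ we get $K_n\ge1.3853+5s_n/\pi$. Hence
$\frac4\pi K_n\ge\frac74+2s_n$, which is the first condition. After division by
$\eta_n$, the second condition reads $\ln(1/t_n)\le\frac52+\ln\frac n5$. It
holds because $1/t_n\le\frac{80}7\cdot\frac n5$ and $\frac{80}7<12<e^{5/2}$.

Lemmas~\ref{lem:base} and~\ref{lem:step} thus give a $(T,K_T)$-system for every
$T\ge5$. By~\eqref{eq:mid} with $x=n-\frac14$,
\[
4\eta_n=\frac4{4n-1}+\frac{4s_n\eta_n}{4n-1}
\le\ln\frac{4n+1}{4n-3}+\frac{4}{5\cdot3.8^2}\cdot\frac{\ln(n/5)}{n^2}.
\]
On $[5,\infty)$ the function $x^{-2}\ln(x/5)$ first increases and then
decreases. Its sum over the integers $n\ge5$ is therefore at most its integral
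plus its maximum, which is $\frac15+\frac1{50e}<0.21$. As
$\frac{4\cdot0.21}{5\pi\cdot3.8^2}<0.004$ and $\Psi(5)>1.3895$,
\[
K_T\le1.3853+0.004+\frac1\pi\ln\frac{4T-3}{17}
<\Psi(5)+\frac1\pi\ln\frac{4T-3}{17}=\Psi(T).
\]
Lemma~\ref{lem:tri} completes the proof.
\end{proof}

\begin{remark}[Computing the factors]\label{rem:explicit}
Only the Gram matrix $Y$ of the vectors $\ell_i$ has to be stored. In
Lemma~\ref{lem:step}, each entry of the new $Y$ is a linear combination of four
inner products among $\ell_0,\dots,\ell_{n+1}$, plus one inner product
$\ip{g_k}{g_l}$. For even $m=k-l$, the integral in Lemma~\ref{lem:path} equals
$2(-1)^{m/2}/(1-m^2)$. At the end, $L$ is the Cholesky factor of $Y$ and
$R=L^{-1}\counting$. Altogether this takes $O(T^3)$ arithmetic operations and
evaluations of elementary functions, and $O(T^2)$ evaluations of the scalar
functions $F^{-1}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:closed}}\label{sec:closed}
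The weights cancel in the product $LR$, and $\sum_m f(m)z^m=(1-z)^{-1/2}$, so
$LR=\counting$. The ratio $f(m+1)/f(m)=\frac{2m+1}{2m+2}$ shows that
$(m+\frac14)f(m)^2$ increases and $(m+\frac12)f(m)^2$ decreases. Both tend to
$1/\pi$ by Wallis' product. This gives the classical inequalities
\begin{equation}\label{eq:wallis}
\frac1{m+1/2}\le\pi f(m)^2\le\frac1{m+1/4}.
\end{equation}
Let $G_i=\sum_{m=0}^{i-1}f(m)^2$. For $i\ge2$, \eqref{eq:wallis} and
\eqref{eq:mid} give $\pi G_i\le\frac{5\pi}4+\ln\frac{4i-1}{7}$. Hence
$\pi G_i\le3.37+\ln i$, and this also holds for $i=1$.

Put $x=i/h\in(0,2)$, so that $w_i=u-x>0$ and $\pi G_i\le u+\ln x\le u+x-1$.
Using $\pi mf(m)^2\le1$, we bound row $i$ of $L$:
\[
\pi\sum_kL[i,k]^2=\pi\sum_{m=0}^{i-1}f(m)^2\Bigl(w_i+\frac mh\Bigr)
\le(u-x)(u+x-1)+x=u^2-u+1-(1-x)^2 .
\]
Next, $w_iw_{T+1-i}=(u-x)(u-2+x)\ge u(u-2)$ for every $i$. So the squared norm
of column $j$ of $R$ is at most that of row $T+1-j$ of $L$, divided by
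$u(u-2)$. Therefore
\[
\pi\cost\le\frac{u^2-u+1}{\sqrt{u(u-2)}}\le u+\frac2u .
\]
After squaring, the last inequality becomes $u^2-6u+3-8/u\ge0$, which holds
since $u\ge6$. Finally,
$\pi\Psi(T)-u=\pi-3.37+\ln\frac{8T-6}{5T+5}$ increases with $T$, while $2/u$
decreases. At $T=400$ the former exceeds $0.237$ and the latter is below
$0.231$. \qed

\section{Lower bounds}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $T=1$ the cost is at least $1>\Psi(1)$. For the other cases we use the easy
direction of the standard dual description of $\gamma_2$ (see, e.g.,
\cite[Lemma~2.1]{HKUU}). Let $v\in\mathbb R^T$, let $D=\operatorname{diag}(v)$,
and let $E$ be the matrix that reverses the coordinates. Then
$H=D\counting ED$ has entries $v[i]\,v[j]\,\mathbf 1[i+j>T]$. For every
orthogonal matrix $Q$, the Cauchy--Schwarz inequality gives
\[
\tr(QH)\le\norm{QDL}_F\norm{RED}_F\le\norm v^2\cost .
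\]
We take $Q=\mathbb I-2\sum_x xx^\top/\norm x^2$, where $x$ runs over a set of
pairwise orthogonal vectors. Then
$\tr(QH)=\tr H-2\sum_x x^\top Hx/\norm x^2$, and the following choices prove
the theorem.
\begin{center}
\begin{tabular}{clllll}
\toprule
$T$ & $v$ & vectors $x$ & $x^\top Hx/\norm x^2$ & $\tr(QH)/\norm v^2$
& $\Psi(T)$\\
\midrule
$2$ & $(1,1)$ & $(2,-1)$ & $-3/5$ & $11/10$ & $1$\\
$3$ & $(1,1,2)$ & $(2,1,-1)$ & $-7/6$ & $11/9>1.22$ & $<1.19$\\
$4$ & $(2,3,3,4)$ & $(2,3,0,-2)$ & $-144/17$ & $849/646>1.314$ & $<1.305$\\
    &             & $(2,-2,2,-1)$ & $-4$ & & \\
\bottomrule
\end{tabular}
\end{center}
\end{proof}

\begin{remark}[The unweighted square root]\label{rem:sqrt}
The factors $L[i,j]=R[i,j]=f(i-j)$ of~\cite{FHU} have cost exactly $G_T$. The
argument there bounds $\sum_{m=1}^{T-1}\frac1{m+1/4}$ from above by
$\int_1^{T-1}\frac{\mathsf dx}{x+1/4}$, but the integral is the smaller of the
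two. No other analysis of these factors can give $\Psi(T)$. Indeed,
$G_1=1>\Psi(1)$, and for $T\ge2$ the lower bound in~\eqref{eq:wallis} gives
\[
G_T\ge\frac54+\frac1\pi\ln\frac{2T+1}{5}
>1+\frac1\pi\ln\frac{4T+2}{5}>\Psi(T),
\]
because $\ln2<\pi/4$.
\end{remark}

\section{Conclusion}
The counting matrix has a lower-triangular factorization of cost at most
$\Psi(T)$ if and only if $T\ge5$. The proof rests on two facts.

(1) For $T=5$, one factorization that can be checked by hand meets the bound
with a little room to spare.

(2) Mixing neighboring vectors lengthens a factorization by one and leaves only
a bidiagonal error, which costs about $\frac1{\pi n}$ to cancel.

The resulting factors are not Toeplitz, and storing them takes $O(T^2)$ space.
When this matters and $T\ge400$, the factors of Theorem~\ref{thm:closed} meet
the same bound and are described by $O(T)$ numbers.

\begin{thebibliography}{99}

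\bibitem{Bennett} G.~Bennett. Schur multipliers. \emph{Duke Mathematical
Journal} 44, 1977.

\bibitem{Bhatia} R.~Bhatia. Pinching, trimming, truncating, and averaging of
matrices. \emph{American Mathematical Monthly} 107, 2000.

\bibitem{CSS} T.-H.~H. Chan, E.~Shi and D.~Song. Private and continual release
of statistics. \emph{ACM Transactions on Information and System Security} 14,
2011.

\bibitem{DMRST} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith and A.~Thakurta.
Improved differential privacy for SGD via optimal private linear operators on
adaptive streams. \emph{NeurIPS}, 2022.

\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi and G.~N. Rothblum. Differential
privacy under continual observation. \emph{STOC}, 2010.

\bibitem{FHU} H.~Fichtenberger, M.~Henzinger and J.~Upadhyay. Constant matters:
Fine-grained error bound on differentially private continual observation using
completely bounded norms. arXiv:2202.11205. We refer to the version that
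defines $\Psi$ as in~\eqref{eq:psi}.

\bibitem{Halmos} P.~R. Halmos. Two subspaces. \emph{Transactions of the
American Mathematical Society} 144, 1969.

\bibitem{HKU} M.~Henzinger, N.~P. Kalinin and J.~Upadhyay. Normalized square
root: Sharper matrix factorization bounds for differentially private continual
counting. arXiv:2509.14334.

\bibitem{HKUU} M.~Henzinger, N.~Kalinin, J.~Upadhyay and S.~Upadhyay. Tight
bound on differentially private continual counting. arXiv:2612.44794.

\bibitem{HU} M.~Henzinger and J.~Upadhyay. Improved differentially private
continual observation using group algebra. \emph{SODA}, 2025.

\bibitem{Levene} R.~H. Levene. Norms of idempotent Schur multipliers. \emph{New
York Journal of Mathematics} 20, 2014.

\bibitem{LMHMR} C.~Li, G.~Miklau, M.~Hay, A.~McGregor and V.~Rastogi. The
matrix mechanism: optimizing linear counting queries under differential
privacy. \emph{The VLDB Journal} 24, 2015.

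\bibitem{Mathias} R.~Mathias. The Hadamard operator norm of a circulant and
applications. \emph{SIAM Journal on Matrix Analysis and Applications} 14, 1993.

\end{thebibliography}
\end{document}
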